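# How Narrow Can a Bias-Free Range Be? Sharp Exponents for American Option Prices Estimated from Simulated Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

García (2003) brackets an American option price between two estimators computed from $B$ independent paths. The upper one is biased high in every model whose optimal exercise rule belongs to a given parametric family. This paper finds the smallest bias, up to an arbitrarily small power of $B$, among all estimators with that guarantee and with variance $O(1/B)$. The number of exercise dates is fixed, payoffs are bounded, and exercise boundaries come from a finite-dimensional linear space containing the affine functions. Bias is measured at any model with a smooth positive density and a nondegenerate optimal boundary in the family. With $n$ state variables, the optimal exponent of $1/B$ is $1$ for $n\le2$, then $5/6$, $11/14$ and $29/38$ for $n=3,4,5$, and $3/4$ for all $n\ge6$. The usual in-sample estimator has bias at least of order $B^{-2/3}$. If the estimator must instead overestimate the best parametric value under every law, the exponent is $(2n-2)/(3n-4)$ for $n\ge2$. The low bias can be made nearly of order $1/B$ in every dimension.

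*JEL classification:* C15, C63, G13.

*Keywords:* American options, Monte Carlo bias, parametric exercise rules, lower bounds.

## 1 Introduction

An American option can be priced by describing the exercise rule with a few parameters and maximizing the average payoff over simulated paths (Bossaerts (1989), Andersen (2000)). García (2003) shows that this maximum is biased high when the family contains the optimal rule, and that valuing the fitted rule on fresh paths gives a low bias. The two numbers form a *bias-free range* in the sense of Broadie and Glasserman (1997). Mak, Morton, and Wood (1999) use the same inequalities in stochastic programming.

The appeal of this range is that it asks nothing of the model except sample paths. The martingale bounds of Rogers (2002), Haugh and Kogan (2004), and Andersen and Broadie (2004) need known martingales or simulation from intermediate states. Averaging independent runs removes the noise from García's range but leaves its expected width unchanged. It is therefore natural to ask how narrow any range with the same guarantee can be.

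The lower end is well studied. Fitting a boundary is a cube-root problem of the kind treated by Kim and Pollard (1990). Belomestny (2011a) bounds the loss of the fitted rule, with a rate that approaches $B^{-2/3}$ for parametric families under the usual margin condition, and gives minimax lower bounds for that loss. Smoothing can reduce the loss (Audibert and Tsybakov (2007), Belomestny (2011b)). It does so safely, because every exercise rule yields a lower bound.

The upper end has no such protection, since a bias correction may overshoot. The optimism of sample optima has been addressed by jackknifing (Partani (2007)), smoothing (Dentcheva and Lin (2021)), and analytic corrections (Iyengar, Lam, and Wang (2023)). Bagging (Lam and Qian (2018)) keeps the sign, but it averages sample optima and inherits their bias. I know of no earlier path-based estimator for this problem that keeps the sign in all models while improving the order $B^{-2/3}$, and of no lower bound covering all such estimators.

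This paper provides both, for the linear families and smooth nondegenerate models of section 2.2. Theorem 1 bounds from below the bias of every estimator that has García's guarantee and variance $O(1/B)$. The bound holds at each such model separately, even for an estimator designed for that model. Theorem 2 gives an estimator that does not know the model and comes within any chosen power of $B$ of the bound.

The in-sample estimator can thus be beaten by a power of $B$ in every dimension. The attainable exponent falls as state variables are added, and it stops falling at six. If the sign must also survive misspecification of the family, the exponent keeps falling, and it tends to $2/3$.

Several tools are borrowed. The lower bound uses the Hammersley–Chapman–Robbins inequality (see Derumigny and Schmidt-Hieber (2023), Lemma 2.1) with a mixture of alternatives, as in Ingster and Suslina (2003). The estimator adds an unbiased estimate of the squared distance to a pilot fit. That device appears in the confidence sets of Robins and van der Vaart (2006), and the distance is a maximum mean discrepancy (Gretton et al. (2012)).

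Section 2 states the results and outlines the algorithm. Section 3 gives examples and interprets the exponents. Proofs are in the Appendix.

## 2 Bias-free ranges from simulated paths

### 2.1 An illustrative example

Suppose there are only two exercise rules, whose boundaries are a distance $r$ apart, and that the first is nearly optimal. Their payoffs differ on a fraction of order $r$ of the paths. The expected gain $\mu$ from switching to the second rule is negative and of order $r^2$.

The in-sample method estimates $\mu^+$ by the positive part of a sample mean with standard error of order $\sqrt{r/B}$. At $r=B^{-1/3}$ this error is as large as $|\mu|$, and a bias of order $B^{-2/3}$ results.

Now take any guess $\tilde\mu$ and any $\lambda>0$. Whatever the true $\mu$ may be,
$$\mu^+\le(\tilde\mu+1/\lambda)^++\lambda(\mu-\tilde\mu)^2 .$$
The square has an unbiased estimator, namely the product of the errors $\bar\mu-\tilde\mu$ from two half samples. This gives a second estimator that is biased high however poor the guess is. If the guess is exact and $1/\lambda=|\mu|$, it has no bias, and its standard deviation is of order $1/(rB)$. That is below the Monte Carlo error once $r\gg B^{-1/2}$.

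A real family contains many rules, which may tilt the boundary as well as shift it. Guarding against all of them at once costs variance, and this is where the dimension enters.

### 2.2 The pricing problem

Exercise is allowed at dates $1,\dots,T$, with $T\ge2$ fixed. The state $X_t=(u_t,y_t)$ lies in $D=(0,1)^{n-1}\times(0,1)$; for $n=1$ the coordinate $u$ is absent. The discounted payoffs are known measurable functions $h_t:D\to[0,1]$.

**Assumption 1** *$\mathcal L$ is a finite-dimensional space of Lipschitz functions on $[0,1]^{n-1}$ that contains the affine functions. The parameter set $\Theta\subset\mathcal L^{T-1}$ is compact, and its elements take values in $(0,1)$. The exercise regions are $\mathcal E_t(\theta)=\{(u,y):y\le\theta_t(u)\}$ for $t<T$, and $\mathcal E_T(\theta)=D$.*

Polynomial and spline boundaries are covered. Put $\|\theta\|=\max_t\|\theta_t\|_\infty$. Let $\tau_t(\theta)$ be the first date $s\ge t$ with $X_s\in\mathcal E_s(\theta)$. Let $f^t_\theta$ be the payoff at that date, and let $f_\theta=f^1_\theta$. Writing $Qf$ for the expectation of $f$ under a law $Q$ of the path, define
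$$V(Q)=\sup_{\theta\in\Theta}Qf_\theta .$$

If $Q$ is Markov, let $W_t^Q$ be the Snell envelope. The gain from exercising at date $t$ is
$$m_t^Q(x)=h_t(x)-\mathbb E_Q[W^Q_{t+1}(X_{t+1})\mid X_t=x].$$
Call $Q$ *complete* if it is Markov and there is a $\theta^Q\in\Theta$ such that, almost surely and for all $t<T$, $m_t^Q\ge0$ on $\mathcal E_t(\theta^Q)$ and $m_t^Q\le0$ off it. For a complete law, $V(Q)$ is the true option price.

An estimator is a function $U_B$ of $B$ independent paths. It is *high* on a class of laws if $\mathbb E_QU_B\ge V(Q)$ for every $Q$ in the class. *Low* is defined with the reverse inequality.

García's estimator is $\hat V_B=\sup_\theta V_B(\theta)$, where $V_B(\theta)$ is the sample mean of $f_\theta$. It is high on all laws. Its variance is $O(1/B)$, since one path changes it by at most $1/B$.

The size of the bias will be measured at a law $P$ of the following kind. I drop the superscript $P$ from $m_t$ and $W_t$.

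**Assumption 2** *$P$ is complete, and $\theta^0=\theta^P$ is interior to $\Theta$ in $\mathcal L^{T-1}$. Moreover, for some $c_0>0$:*

1. *The path has a density $p$ that is positive on $D^T$ and whose extension by zero is $C^\infty$.*
2. *For $t<T$, $m_t(x)=(\theta^0_t(u)-y)A_t(x)$ with $A_t>0$. The function $A_t$ is bounded above and away from zero on the strip $|y-\theta^0_t(u)|\le c_0$.*
3. *The variance $\nu(x)=\operatorname{Var}(W_2(X_2)\mid X_1=x)$ is bounded away from zero on the strip for $t=1$.*

### 2.3 The smallest attainable biases

Assumption 1 is in force throughout. The benchmark is the following cube-root bound.

**Proposition 1** *Under Assumption 2, $\mathbb E_P\hat V_B-V(P)\ge cB^{-2/3}$ for some $c>0$ and all large $B$.*

Define
$$\alpha_n=\frac{7k-6}{10k-12}\quad\text{with }k=\min(\max(n,2),6),\qquad \beta_n=\frac{2k-2}{3k-4}\quad\text{with }k=\max(n,2).$$

**Theorem 1** *Let $P$ satisfy Assumption 2, and let $U_B$ be estimators with $\operatorname{Var}_PU_B=O(1/B)$. They may depend on $P$. There is a $c>0$ such that the following hold for all large $B$.*

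*(a) If $U_B$ is high on the complete laws, then $\mathbb E_PU_B-V(P)\ge cB^{-\alpha_n}$. For $n=6$ the right side carries an extra factor $(\log B)^{-1/8}$.*

*(b) If $U_B$ is high on all Markov laws, then $\mathbb E_PU_B-V(P)\ge cB^{-\beta_n}$.*

The idea is to hide a little early exercise value in a thin layer along a randomly tilted boundary. An estimator with small variance cannot react to this layer. To be high when the layer is present, it must already overestimate the price when the layer is absent.

**Theorem 2** *For each $\kappa>0$ there are estimators $\tilde v_B$, $\tilde V_B$ and $\tilde V^*_B$, defined for large $B$ and not depending on the law, with these properties.*

*The estimator $\tilde v_B$ is low on all laws, $\tilde V_B$ is high on the complete laws, and $\tilde V_B^*$ is high on all laws. At every $P$ satisfying Assumption 2,*
$$V(P)-\mathbb E_P\tilde v_B=O(B^{-1+\kappa}),$$
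$$\mathbb E_P\tilde V_B-V(P)=O(B^{-\alpha_n+\kappa}),\qquad \mathbb E_P\tilde V^*_B-V(P)=O(B^{-\beta_n+\kappa}).$$
*At such a $P$, each of the three differs from $V_B(\theta^0)$ by $o(B^{-1/2})$ in $L^2$.*

The signs of the biases hold exactly in finite samples and use no smoothness. The last statement shows that the new estimators have the asymptotic variance of a simulation that knows the optimal rule. Theorem 1 therefore applies to them. Together, the theorems identify $\alpha_n$ as the exponent of the narrowest bias-free range with Monte Carlo variance.

### 2.4 The algorithm

Let $\Theta_B\subset\Theta$ be a $1/B$-net of size polynomial in $B$.

1. From $\lceil B/\log B\rceil$ pilot paths, compute a kernel estimate $\tilde p$ of the path density. Write $\tilde Pf=\int_{D^T} f\tilde p$, and let $\tilde\theta$ maximize $\tilde Pf_\theta$ over $\Theta_B$.

2. Divide the remaining paths into two equal groups, dropping one path if necessary. Let $P'$ and $P''$ be their empirical measures, and let $\hat P=(P'+P'')/2$. The low estimator is $\tilde v_B=\hat Pf_{\tilde\theta}$.

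3. For each $\theta\in\Theta_B$, form a function $F_\theta$ of the path. Its mean should bound $V(Q)-Qf_{\tilde\theta}$ from above whenever $\theta$ is next to the best rule for $Q$.

4. Choose finitely many functions $e_i$ of the path, weights $\lambda_i>0$, and control variates $G_\theta=\sum_ic_i(\theta)e_i$.

5. Report $\tilde v_B+M+S$ as the high estimator, where
$$M=\Big[\max_{\theta\in\Theta_B}\Big\{\hat P(F_\theta-G_\theta)+\tilde PG_\theta+\sum_i\frac{c_i(\theta)^2}{\lambda_i}\Big\}\Big]^+,\tag{1}$$
$$S=\sum_i\lambda_i\,(P'e_i-\tilde Pe_i)(P''e_i-\tilde Pe_i).\tag{2}$$

The choices in steps 3 and 4 depend only on the pilot and are specified in the Appendix. The term $M$ is an in-sample maximum with control variates whose means come from a model that may be wrong. The term $S$ charges, in expectation, for any error in that model.

## 3 Examples and exponents

**Example 1 (Ordinary put)** *Consider a Bermudan put in the Black–Scholes model, with a positive interest rate and a nonnegative dividend yield. Normalize the strike to one, and let $y$ be the logistic transform of the log price. The density then satisfies Assumption 2.1.*

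*As a function of the price, the continuation value is positive and smooth, with slope strictly greater than $-1$. Its limit at zero is below the strike. It therefore crosses the payoff exactly once, transversally, which gives Assumption 2.2. The variance in Assumption 2.3 is positive and continuous.*

*With one threshold per date and the optimal thresholds interior to $\Theta$, the range can be narrowed from order at least $B^{-2/3}$ to order $B^{-1+\kappa}$. It cannot be narrowed below order $1/B$.* □

**Example 2 (Geometric basket put)** *Take $n$ log-normal assets with nonsingular covariance, the same conditions on rates, and a put on their geometric mean. Let $y$ and $u_j$ be the logistic transforms of the log geometric mean and of $\log(S^j/S^n)$. The geometric mean is log-normal with a nonnegative effective dividend yield, so the argument of Example 1 applies.*

*Assumption 2 thus holds for any family in Assumption 1 that has the optimal, constant boundaries in its interior. The estimator is not told that the boundaries are constant, and it must remain high in models where they are tilted.* □

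Table 1 lists the exponents.

| State variables $n$ | 1, 2 | 3 | 4 | 5 | 6 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| High on complete laws, $\alpha_n$ | 1 | 5/6 | 11/14 | 29/38 | 3/4 | 3/4 |
| High on all laws, $\beta_n$ | 1 | 4/5 | 3/4 | 8/11 | 5/7 | 2/3 |

Table 1: Optimal exponents of the high bias. The exponent of the in-sample estimator is at most $2/3$.

The reason the first row stops at six is geometric. In a complete model the gain from exercise changes sign exactly once across the boundary, so a hidden layer has a nonzero first moment in that direction. The correlation between two layers then decays only as the inverse cube of the distance between their affine parameters, measured in layer thicknesses. Those parameters range over $n$ dimensions, and the squared correlation is integrable exactly when $n<6$. Beyond that point, additional dimensions give no better place to hide.

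Without completeness the layer may oscillate, and any number of its moments can vanish. This is why the second row keeps falling.

## 4 Conclusion

For the linear families and smooth nondegenerate models considered here, the in-sample maximum is not the least biased way to guarantee an upper estimate. It can be improved by a power of $B$ at no cost in asymptotic variance, and Theorem 1 says by which power at most. The low bias can be brought close to $1/B$ in any dimension. From three state variables on, the upper end is therefore what limits the width of the range.

These results are asymptotic, and I make no claim about computing time or about gains at customary sample sizes. The biases involved are smaller than the standard error of one run, so they matter when many runs are averaged. The theorems do not cover a growing number of dates, García's two-piece rules for maximum options, or methods that simulate from intermediate states. A factor $B^\kappa$ remains between the upper and lower bounds.

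## Appendix

Constants $c,C>0$ may change from line to line. They do not depend on $B$, on $\theta$, or on the scales introduced below. Throughout, $B$ is large.

### Preliminaries

Switching from $\theta$ to $\theta'$ one date at a time gives
$$f^t_{\theta'}-f^t_\theta=\sum_{s=t}^{T-1}1\{\tau_t(\theta)\ge s\}\,\big(1_{\mathcal E_s(\theta')}-1_{\mathcal E_s(\theta)}\big)(X_s)\,\big(h_s(X_s)-f^{s+1}_{\theta'}\big).\tag{3}$$
If $Q$ is complete and $\theta'=\theta^Q$, the last factor has conditional mean $m^Q_s(X_s)$ given the path up to date $s$. In that case
$$V(Q)-Qf_\theta=\sum_{s<T}Q\big[1\{\tau_1(\theta)\ge s\}\,|m^Q_s|\,1_{\mathcal E_s(\theta)\triangle\mathcal E_s(\theta^Q)}\big].\tag{4}$$

I will use three further facts.

**(F1)** Every $g\in\mathcal L$ has Lipschitz constant at most $C\|g\|_\infty$, because $\mathcal L$ is finite-dimensional. Hence there is a $j_0$, depending only on $\mathcal L$, with the following property. If $r/2<\|g\|_\infty\le r$, then on some dyadic cube of side $2^{-j_0}$, $g$ has constant sign and $|g|>r/4$.

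**(F2)** Under $P$, the density of $X_t$ on the event $\{\tau_1(\theta)\ge t\}$ is bounded below on compact subsets of $D$, uniformly in $\theta$. Indeed, for some $c>0$ this event contains $\{y_s>1-c\text{ for all }s<t\}$, and $p$ is positive and continuous.

**(F3)** We have $|m_t(x)|\le C|y-\theta^0_t(u)|$ and
$$c\|\theta-\theta^0\|^2\le V(P)-Pf_\theta\le C\|\theta-\theta^0\|^2 .$$
The bound on $m_t$ follows from Assumption 2.2 and $|m_t|\le1$. With (4), it gives the upper bound. For the lower bound, keep in (4) a date at which $\|\theta-\theta^0\|$ is attained. Integrate over the middle half of the cube from (F1), within the strip of Assumption 2.2, and use (F2).

### Proof of Proposition 1

Let $\theta$ be $\theta^0$ with the first boundary raised by $B^{-1/3}$. Let $\Sigma$ be the sum of $f_\theta-f_{\theta^0}$ over the sample. The summands are bounded, and their mean is $O(B^{-2/3})$ by (F3). Their variance is of exact order $B^{-1/3}$ by Assumption 2.3.

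Thus $\Sigma$ has mean $O(B^{1/3})$ and standard deviation of exact order $B^{1/3}$. The central limit theorem gives $\mathbb E\Sigma^+\ge cB^{1/3}$. Finally, $\hat V_B\ge V_B(\theta^0)+\Sigma^+/B$. □

### Proof of Theorem 1

Put $z=y-\theta^0_1(u)$, and let $p_1$ be the density of $X_1$.

**Step 1. Perturbing the first transition.** Let $\gamma$ be a uniformly small function on $D$, supported in $|z|\le c_0$. Define $Q_\gamma$ by
$$\frac{dQ_\gamma}{dP}=1-\gamma(X_1)\,\frac{W_2(X_2)-\mathbb E_P[W_2(X_2)\mid X_1]}{\nu(X_1)} .$$
This is a Markov law that differs from $P$ only in the transition from date 1 to date 2. Its gain from exercise is $m_1+\gamma$ at date 1 and $m_t$ at later dates.

Now let $\gamma$ be random, and write $\mathsf E$ for the expectation over $\gamma$. With $\gamma'$ an independent copy and the Lebesgue inner product, define
$$\mathcal N(\gamma)=\big(\mathsf E\langle\gamma,\gamma'\rangle^2\big)^{1/2}.$$
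This is the Hilbert–Schmidt norm of the positive operator $K_\gamma$ with kernel $\mathsf E\gamma(x)\gamma(x')$. Since $K_{\gamma_1+\gamma_2}\preceq2K_{\gamma_1}+2K_{\gamma_2}$,
$$\mathcal N(\gamma_1+\gamma_2)\le2\mathcal N(\gamma_1)+2\mathcal N(\gamma_2).\tag{5}$$

Suppose that $\mathsf E\gamma\equiv0$, that $B\|\gamma\|_2^2\le C$, and that $U_B$ is high at every $Q_\gamma$. I claim that
$$\mathbb E_PU_B-V(P)\ge\mathsf E\big[V(Q_\gamma)-Q_\gamma f_{\theta^0}\big]-C\sqrt B\,\mathcal N(\gamma).\tag{6}$$

To see this, put $s=\int\gamma\gamma'p_1/\nu$. Then $\mathsf Es=0$, $B|s|\le C$, and
$$\mathsf Es^2=\iint\big(\mathsf E\gamma(x)\gamma(x')\big)^2\,\frac{p_1(x)p_1(x')}{\nu(x)\nu(x')}\,dx\,dx'\le C\mathcal N(\gamma)^2 .$$
The chi-square divergence of the mixture $\mathsf EQ_\gamma^{\otimes B}$ from $P^{\otimes B}$ is therefore
$$\mathsf E(1+s)^B-1\le\mathsf Ee^{Bs}-1\le CB^2\mathcal N(\gamma)^2 .$$
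By the Cauchy–Schwarz inequality and the variance bound,
$$\mathsf EV(Q_\gamma)\le\mathsf E\,\mathbb E_{Q_\gamma}U_B\le\mathbb E_PU_B+C\sqrt B\,\mathcal N(\gamma).$$
Since $\mathsf EQ_\gamma=P$, we have $\mathsf EQ_\gamma f_{\theta^0}=V(P)$, and (6) follows.

**Step 2. Random layers.** Let $\eta_0,\dots,\eta_{n-1}$ be independent, with a smooth even density supported in $[-1/n,1/n]$. For small $w>0$ put
$$\zeta(u)=w\Big(\eta_0+\sum_{j\ge1}\eta_ju_j\Big).$$
Then $|\zeta|\le w$. For each $u$, the variable $\zeta(u)/w$ has an even density $\pi_u$, which is bounded together with its first two derivatives, uniformly in $u$.

The rule $\theta^\zeta=(\theta_1^0+\zeta,\theta_2^0,\dots)$ lies in $\Theta$. By (3),
$$Q_\gamma(f_{\theta^\zeta}-f_{\theta^0})=\int du\int_0^{\zeta(u)}(m_1+\gamma)\,p_1\,dz,\tag{7}$$
where the inner integral is signed.

Fix a smooth nonzero $\omega:(0,1)^{n-1}\to[0,1]$ with compact support. Fix a smooth odd $\psi$, supported in $[-1,1]$, whose moments of order less than $q$ vanish. For $a\ge0$ and $0<\ell\le w/2$, define the layer
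$$\varphi(x)=a\,\omega(u)\,\psi\big((\zeta(u)-z)/\ell\big).$$
Note that $\|\varphi\|_2^2\le Ca^2\ell$.

For two independent layers write $(\zeta-\zeta')(u)/\ell=d_0+d\cdot u$. With $\Psi$ the autocorrelation of $\psi$,
$$\langle\varphi,\varphi'\rangle=a^2\ell\,I,\qquad I=\int\omega(u)^2\,\Psi(d_0+d\cdot u)\,du .$$
The integral $I$ is bounded, and it vanishes if $|d_0|>2+|d|_1$. We have $|\hat\Psi(s)|=|\hat\psi(s)|^2\le C|s|^{2q}$, so Fourier inversion gives, for $d\ne0$,
$$|I|\le C\int|s|^{2q}\,|\widehat{\omega^2}(sd)|\,ds\le C|d|^{-2q-1}.$$
Hence $|I|\le C(1+|(d_0,d)|)^{-2q-1}$.

The vector $(d_0,d)\in\mathbb R^n$ has length at most $Cw/\ell$ and density at most $C(\ell/w)^n$. Integrating the bound on $I^2$ gives
$$\mathcal N(\varphi)\le Ca^2\ell\times\begin{cases}(\ell/w)^{n/2}&\text{if }n<4q+2,\\ (\ell/w)^{n/2}\sqrt{\log(w/\ell)}&\text{if }n=4q+2,\\ (\ell/w)^{2q+1}&\text{if }n>4q+2.\end{cases}\tag{8}$$

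**Step 3. Part (a).** Take $\psi$ nonzero and nonnegative on $[0,1]$, with $q=1$. The mean layer is
$$\mathsf E\varphi=a\,\omega(u)\,\frac\ell w\int\psi(s)\,\pi_u\Big(\frac{z+\ell s}{w}\Big)ds .$$
It vanishes at $z=0$, because $\psi$ is odd and $\pi_u$ is even. Since $\int\psi=0$, its derivative in $z$ is at most $Ca\ell^2/w^3$ in absolute value. So $\mathsf E\varphi=-zR(x)$ for a nonrandom function $R$ with $|R|\le Ca\ell^2/w^3$.

Set $\gamma=0$ where $|z|>2w$. Where $|z|\le2w$, set
$$\gamma=\zeta A_1-(\zeta-z)R+\varphi,\qquad\text{so that}\qquad m_1+\gamma=(\zeta-z)(A_1-R)+\varphi .$$
Then $\mathsf E\gamma=zR+\mathsf E\varphi=0$.

Suppose that $a\ell^2/w^3$ is small enough to give $|R|\le A_1/2$ on this strip. Then $m_1+\gamma$ has the sign of $\zeta-z$ everywhere. Thus $Q_\gamma$ is complete, with optimal rule $\theta^\zeta$.

In (7) the two terms of $m_1+\gamma$ contribute with the same sign. Also $p_1\ge c$ near the boundary over the support of $\omega$. Hence (7) is at least
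$$c\int\omega(u)\big(\zeta(u)^2+a\ell\,1\{|\zeta(u)|\ge\ell\}\big)du .$$
For small $\ell/w$, this has mean at least $c(w^2+a\ell)$.

The function $\gamma-\varphi$ is $O(w)$ and is supported on a set of volume $O(w)$. So its squared norm and $\mathcal N(\gamma-\varphi)$ are both $O(w^3)$. If $B(w^3+a^2\ell)$ is bounded and $a,w\to0$, then (5) and (6) give
$$\mathbb E_PU_B-V(P)\ge c(w^2+a\ell)-C\sqrt B\,\big(w^3+\mathcal N(\varphi)\big).\tag{9}$$

For $n\le2$, take $a=0$ and $w=\varepsilon B^{-1/2}$. The right side of (9) is $(c\varepsilon^2-C\varepsilon^3)/B$, which proves the claim for small $\varepsilon$.

For $n\ge3$, let $k=\min(n,6)$. Put $b=\varepsilon B^{-\alpha_n}$, multiplied by $(\log B)^{-1/8}$ if $n=6$, and choose
$$\ell=Bb^2,\qquad a=\frac1{Bb},\qquad w^3=\frac{\varepsilon b}{\sqrt B}.$$
Then $a\ell=b$ and $Ba^2\ell=1$. Because $3/4\le\alpha_n<1$, we also have $a\to0$, $Bw^3\to0$, and
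$$\frac{a\ell^2}{w^3}=\frac{B^{3/2}b^2}{\varepsilon}\le\varepsilon,\qquad \Big(\frac\ell w\Big)^3=\frac{B^{7/2}b^5}{\varepsilon}\to0 .$$
All the conditions for (9) therefore hold when $\varepsilon$ is small. For $n\ne6$, (8) and the definition of $\alpha_n$ give
$$\sqrt B\,\mathcal N(\varphi)\le Cb\,\varepsilon^{-k/6}B^{(7k-6)/12}\,b^{(5k-6)/6}=Cb\,\varepsilon^{(2k-3)/3}\le C\varepsilon b .$$
For $n=6$, the extra factor $\sqrt{\log B}$ from (8) is cancelled by the logarithm in $b^4$. So (9) is at least $(c-C\varepsilon)b$, which proves (a).

**Step 4. Part (b).** For $n\le2$ this follows from (a). For $n\ge3$, choose an odd $\psi$ with $q=n$ and $\int_0^1\psi=1$. This is possible because monomials are linearly independent on $(0,1)$.

Let $\gamma=\pm\varphi$, with an independent fair sign. Then $\mathsf E\gamma=0$ and $\mathcal N(\gamma)=\mathcal N(\varphi)$. The difference $V(Q_\gamma)-Q_\gamma f_{\theta^0}$ is always nonnegative, and for the plus sign it is at least (7).

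The term $m_1$ contributes at least $-Cw^2$ to (7). Whenever $|\zeta|\ge\ell$,
$$\int_0^\zeta\psi((\zeta-z)/\ell)\,dz=\ell .$$
If $w\to0$ and $\ell/w\to0$, continuity of $p_1$ shows that $\varphi$ contributes on average
$$a\ell\Big(\int\omega(u)\,p_1(u,\theta^0_1(u))\,du+o(1)\Big)\ge ca\ell .$$

Take $b=\varepsilon B^{-\beta_n}$, $\ell=Bb^2$, $a=1/(Bb)$ and $w^2=\varepsilon b$. Since $2/3<\beta_n<1$, we have $a\to0$ and $\ell/w=\varepsilon B^{1-3\beta_n/2}\to0$. By (8) and the definition of $\beta_n$,
$$\sqrt B\,\mathcal N(\varphi)\le CB^{-1/2}(\ell/w)^{n/2}=C\varepsilon^{n/2-1}b .$$
Now (6) bounds the bias below by $(c-C\sqrt\varepsilon)\,b$. □

### Proof of Theorem 2

It suffices to prove the bounds with $2\kappa$ in place of $\kappa$, for $\kappa<1/12$. Call the construction of $\tilde V_B$ case (a) and that of $\tilde V_B^*$ case (b). Let $k$ be as in the definition of $\alpha_n$ or of $\beta_n$, respectively. Put
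$$\text{(a)}\quad\rho=B^{-\frac{2k-2}{5k-6}},\quad\Lambda=\sqrt B\,\rho;\qquad\qquad\text{(b)}\quad\rho=B^{-\frac{k-1}{3k-4}},\quad\Lambda=1 .$$
Then $\Lambda\rho^2$ equals $B^{-\alpha_n}$ in case (a) and $B^{-\beta_n}$ in case (b). In both cases $\Lambda\ge1$ and $B^{-1/2}\le\rho\le B^{-1/3}$. Direct substitution also gives
$$B\Lambda^2\rho^3\le1,\qquad\frac{(B\Lambda^2\rho^3)^{1-k/2}}{B\Lambda\rho}=B^{-1/2}.\tag{10}$$

Let $L=B^{\kappa/(2n+6)}$ and $\delta=LB^{-1/2}$. Call an event *negligible* if its probability under $P$ decays faster than every power of $B$.

**Step 1. The pilot.** Use a smooth, compactly supported kernel of order $s$, with bandwidth $B^{-1/(2s+nT)}$. Taylor's formula bounds the bias of $\tilde p$ by $CB^{-s/(2s+nT)}$. Bernstein's inequality on a polynomially fine grid bounds its uniform fluctuation by $B^{-s/(2s+nT)}\log^2B$, outside a negligible event. For $s$ large enough, depending only on $\kappa$, $n$ and $T$, we get $\|\tilde p-p\|_\infty\le\delta$. Call such a pilot *good*.

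The payoffs $f_\theta$ and $f_{\theta'}$ differ on a set of volume at most $C\|\theta-\theta'\|$. Compare $\tilde\theta$ with the point of $\Theta_B$ nearest $\theta^0$ and use (F3). For a good pilot this gives
$$c\|\tilde\theta-\theta^0\|^2\le C\delta\big(\|\tilde\theta-\theta^0\|+1/B\big)+C/B^2 ,$$
so that $\|\tilde\theta-\theta^0\|\le C\delta$.

The estimator $\tilde v_B$ is low on all laws, since $\hat P$ is independent of $\tilde\theta$. By (F3), its bias at $P$ is $O(\delta^2)$.

Given a good pilot, $\hat P(f_{\tilde\theta}-f_{\theta^0})$ has mean $O(\delta^2)$ and variance $O(\delta/B)$. Also, $\hat P$ uses a fraction $1-o(1)$ of the paths. Hence $\tilde v_B-V_B(\theta^0)$ is $o(B^{-1/2})$ in $L^2$.

From now on, condition on the pilot.

**Step 2. The sign of the bias.** Define
$$Z^\theta_t=1\{\tau_1(\tilde\theta)\ge t\}\big(h_t(X_t)-f^{t+1}_\theta\big),\qquad Z_t=Z_t^{\tilde\theta},\qquad d^\theta_t=1_{\mathcal E_t(\theta)}-1_{\mathcal E_t(\tilde\theta)} .$$
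By (3), $f_\theta-f_{\tilde\theta}=\sum_{t<T}Z_t^\theta d_t^\theta(X_t)$.

Let $\sigma^\theta_t$ equal $1$ on $\mathcal E_t(\theta)$ and $-1$ off it. Call bounded functions $\phi_t$ on $D$ *admissible for $\theta$* if $\sigma_t^\theta\phi_t\ge|d_t^\theta|$ for all $t<T$. The choice $\phi_t=d^\theta_t$ is admissible.

Let $J_\theta$ be the indicator that $|y_t-\theta_t(u_t)|\le1/B$ for some $t<T$. Given admissible functions, put
$$F_\theta=\sum_{t<T}Z_t^\theta\phi_t(X_t)+2T\max\big(1,\max_t\|\phi_t\|_\infty\big)J_\theta .$$

Suppose that $Q$ is complete and $\|\theta-\theta^Q\|\le1/B$. Let $\phi_t^*$ equal $\phi_t$ where $\sigma^\theta_t=\sigma_t^{\theta^Q}$, and let it equal $\sigma_t^{\theta^Q}$ elsewhere. These functions are admissible for $\theta^Q$, so (4) gives
$$V(Q)-Qf_{\tilde\theta}\le\sum_tQ\big[1\{\tau_1(\tilde\theta)\ge t\}\,m_t^Q\phi_t^*\big]=\sum_tQ\big[Z_t^{\theta^Q}\phi^*_t\big]\le QF_\theta .$$
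The last inequality holds because $Z_t^{\theta^Q}\phi_t^*=Z_t^\theta\phi_t$ when $J_\theta=0$. Thus, for every complete $Q$,
$$V(Q)\le Qf_{\tilde\theta}+\max_{\theta\in\Theta_B}QF_\theta .\tag{11}$$

If $\phi_t=d_t^\theta$, then $F_\theta\ge f_{\theta'}-f_{\tilde\theta}$ pathwise for every $\theta'$ within $1/B$ of $\theta$. So when this choice is made for all $\theta$, (11) holds for every law $Q$.

Write $D_i=Qe_i-\tilde Pe_i$. By (1) and (2), for every $\theta\in\Theta_B$,
$$\mathbb E_Q[M+S]\ge QF_\theta+\sum_i\Big(\frac{c_i(\theta)^2}{\lambda_i}-c_i(\theta)D_i+\lambda_iD_i^2\Big)\ge QF_\theta .$$
Together with (11), this proves the sign of the bias for any choice of $e_i$, $\lambda_i$ and $c_i$, and for any pilot.

**Step 3. The choices.** Put $r_0=B^\kappa\rho$, and consider the radii $r=2^ir_0\le B^{-1/4}$ for $i\ge0$. For each radius define
$$\varepsilon_r=\Lambda r^2,\qquad\ell_r=\min(r,\,B\varepsilon_r^2/L),\qquad H_{t,r}=\{x:|\tilde z|\le r\},$$
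where $\tilde z=y-\tilde\theta_t(u)$. Note that $Br^2\ge L$, and that $\delta/r\to0$ uniformly over the radii.

Assign each $\theta\in\Theta_B$ to the smallest radius $r\ge\|\theta-\tilde\theta\|$. If there is none, call $\theta$ *far*, and take $\phi_t=d_t^\theta$ and $G_\theta=0$.

For $\theta$ assigned to $r$, I define $\phi_t$ and functions $g_t$, all supported in $H_{t,r}$, and set $G_\theta=\sum_tZ_tg_t(X_t)$. Each $e_i$ has the form $Z_t\chi(X_t)$ with $|\chi|\le1$, and is either *fine* or *coarse*. For each pair $(t,r)$ there are boundedly many coarse elements. They are supported in $H_{t,r}$ and have weight $L\Lambda/r^2$.

*Cells.* This construction is used in case (b), and in case (a) for $n\le5$. A cell of level $j$ is a set $\{u\in I,\ \tilde z\in I'\}$. Here $I$ is a dyadic cube of side $2^{-j}$, and $I'$ is one of the $2^{j+1}$ equal half-open intervals that partition $(-r,r]$. There are $2^{jn+1}$ such cells, each of volume $r2^{-jn}$.

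Let $j_r$ be the least $j\ge0$ with $r2^{-j}\le\ell_r$. Each cell of level $j\le j_r$ gives a fine element, with $\chi$ its indicator and weight $L2^{j(n-1)}/\varepsilon_r$.

Take $\phi_t=d_t^\theta$. Let $g_t=d_t^\theta$ on the cells of level $j_r$ on which $d_t^\theta$ is constant, and let $g_t=0$ elsewhere. By (F1), the graph of $\theta_t$ meets the closures of at most $C2^{j(n-1)}$ cells of level $j$. Decomposing into maximal cells therefore writes $g_t$ as a signed sum of indicators, with at most $C2^{j(n-1)}$ of them at level $j$. Moreover, $|\phi_t-g_t|\le1$, and this difference is supported on a set of volume at most $C\ell_r$.

*Ramps.* This construction is used in case (a) for $n\ge6$. Take
$$\phi_t=\sigma_t^\theta\max\Big(1,\frac{|\theta_t(u)-y|}{\ell_r}\Big)1_{H_{t,r}},\qquad g_t=\frac{\theta_t(u)-y}{\ell_r}\,1_{H_{t,r}} .$$
These $\phi_t$ are admissible. Again $|\phi_t-g_t|\le1$, with support of volume at most $C\ell_r$.

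The coarse elements are given by $\chi=(\tilde z/r)1_{H_{t,r}}$ and $\chi=b(u)1_{H_{t,r}}$, where $b$ runs over a basis of $\mathcal L$ with unit sup norms. The function $g_t$ is a combination of these, with coefficients $O(r/\ell_r)$.

Here $\rho=B^{-5/12}$ and $\Lambda=B^{1/12}$, so $B\Lambda^3\rho^3=1$. Therefore
$$r/\ell_r\le1+\Lambda L(\rho/r)^3=o(\Lambda).\tag{12}$$

*Boxes.* In case (a), for every $n$ and every $r>r_0$, one more term is added. By (F1) there are a date $t$, a sign $\varsigma$ and a dyadic cube $I$ of side $2^{-j_0}$ such that $\varsigma(\theta_t-\tilde\theta_t)>r/4$ on $I$. Let
$$K=\{u\in I,\ r/8\le\varsigma\tilde z\le r/5\}.$$
Add $\Lambda\varsigma1_K$ to both $\phi_t$ and $g_t$. Admissibility is preserved, since $\sigma^\theta_t=\varsigma$ on $K$. The indicators of all possible boxes $K$ give the remaining coarse elements.

In every case $|\phi_t|+|g_t|\le C\Lambda$, and the coarse coefficients are $O(\Lambda)$. Consequently
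$$\sum_i\frac{c_i(\theta)^2}{\lambda_i}\le\frac{C\varepsilon_r\log B}{L}=o(\varepsilon_r).\tag{13}$$

Both $M$ and $S$ are bounded by a fixed power of $B$ for every sample. Negligible events therefore do not affect the moment bounds below, and I assume from now on that the pilot is good. All $o(\cdot)$ terms are uniform in $r$ and $\theta$.

**Step 4. The mean of $F_\theta$.** I claim that, for $\theta$ assigned to $r$,
$$PF_\theta\le C\varepsilon_{r_0}\quad\text{if }r=r_0,\qquad PF_\theta\le-c\,\varepsilon_r\quad\text{if }r>r_0.\tag{14}$$
The term in $J_\theta$ contributes $O(\Lambda/B)=o(\varepsilon_r)$. In case (b) the rest is $Pf_\theta-Pf_{\tilde\theta}$, and (14) follows from (F3).

In case (a), apply (3) from date $t+1$ on, with $\theta'=\theta^0$. Since $p$ is bounded,
$$\big|P[(Z_t^\theta-Z_t^{\theta^0})\phi_t]\big|\le\sum_{t<s<T}P\big[|\phi_t(X_t)|\,\big(|m_s|1_{\mathcal E_s(\theta)\triangle\mathcal E_s(\theta^0)}\big)(X_s)\big]\le C\Lambda r^3=o(\varepsilon_r).$$
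It remains to bound $P[Z_t^{\theta^0}\phi_t]=P[1\{\tau_1(\tilde\theta)\ge t\}m_t\phi_t]$. There are three kinds of terms.

- For $d_t^\theta$, we have $m_td^\theta_t\le|m_t|1_{\mathcal E_t(\theta^0)\triangle\mathcal E_t(\tilde\theta)}$. The contribution is at most $C\delta^2=o(\varepsilon_r)$.
- A ramp contributes at most $Cr^3/\ell_r$, which is $o(\varepsilon_r)$ by (12).
- On the box $K$ we have $\varsigma m_t\le-cr$, by Assumption 2.2 and $\delta=o(r)$. By (F2), $P(\tau_1(\tilde\theta)\ge t,\ X_t\in K)\ge cr$. The box therefore contributes at most $-c\Lambda r^2$.

This proves (14).

**Step 5. The maximum $M$.** For $\theta$ assigned to $r$, the expression in braces in (1) equals
$$PF_\theta+(\tilde P-P)G_\theta+(\hat P-P)(F_\theta-G_\theta)+\sum_ic_i(\theta)^2/\lambda_i .$$
The second term is $O(\delta\Lambda r)=o(\varepsilon_r)$, and the last is controlled by (13). For the third, write
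$$F_\theta-G_\theta=\sum_tZ_t(\phi_t-g_t)+\sum_t(Z_t^\theta-Z_t)\phi_t+O(\Lambda)J_\theta .$$
The second sum vanishes unless the path visits the strips $H_{t,r}$ at two different dates. That event has probability $O(r^2)$. Hence $|F_\theta-G_\theta|\le C\Lambda$ and
$$P(F_\theta-G_\theta)^2\le C\big(\ell_r+\Lambda^2r^2+\Lambda^2/B\big)\le CB\varepsilon_r^2/L .$$
We also have $B\varepsilon_r/\Lambda=Br^2\ge L$. By Bernstein's inequality, the third term exceeds any fixed positive multiple of $\varepsilon_r$ with probability at most $e^{-cL}$.

If $\theta$ is far, put $r'=\|\theta-\tilde\theta\|>B^{-1/4}/2$. Then $F_\theta$ is bounded, $PF_\theta^2\le Cr'$, and $PF_\theta\le-cr'^2$ by (F3). Bernstein's inequality shows that $\hat PF_\theta>0$ has probability at most $\exp(-cB^{1/4})$.

Take a union bound over $\Theta_B$ and use (14). Outside a negligible event,
$$0\le M\le C\varepsilon_{r_0}.\tag{15}$$

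**Step 6. The penalty $S$.** Split $S$ into $O(\log^2B)$ blocks. Each coarse element is one block, and the fine elements with a given $(t,r,j)$ form one block.

Consider a block of $N$ elements with common weight $\lambda$, whose functions $\chi$ have disjoint supports of volume at most $\mu\le1$. Its errors satisfy $|D_i|\le\delta\mu$. The second moment matrix of its elements is diagonal, with entries at most $C\mu$. So under either half sample, the vector of sample means has covariance matrix at most $C\mu/B$ times the identity.

The two half samples are independent. The block therefore has mean at most $\lambda N\mu^2\delta^2$, and variance at most
$$C\lambda^2\Big(N\delta^2\mu^2\,\frac\mu B+N\frac{\mu^2}{B^2}\Big)\le C\Big(\frac{L\lambda\sqrt N\mu}{B}\Big)^2 .$$

Coarse blocks occur only in case (a). They have $N=1$, $\mu=2r$ and $\lambda=L\Lambda/r^2$. The mean is at most $CL^3\Lambda/B$, and the standard deviation is at most
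$$\frac{CL^2\Lambda}{Br}\le CL^2B^{-1/2-\kappa}.$$

A fine block has $N=2^{jn+1}$, $\mu=r2^{-jn}$ and $\lambda=L2^{j(n-1)}/\varepsilon_r$. Its mean is at most $CL^3/(B\Lambda)$. Wherever fine blocks are used, $k=\max(n,2)$. The inequality in (10) gives
$$2^j\le2r/\ell_r\le\frac{2L}{B\Lambda^2\rho^3}.$$
By the identity in (10), the standard deviation is at most
$$\frac{CL^2\,2^{j(n/2-1)}}{B\Lambda r}\le CL^{k/2+1}B^{-\kappa}\,\frac{(B\Lambda^2\rho^3)^{1-k/2}}{B\Lambda\rho}=CL^{k/2+1}B^{-1/2-\kappa}.$$

Each power of $L$ appearing here is at most $B^{\kappa/2}$, and $\Lambda/B\le B^{-2\kappa}\varepsilon_{r_0}$. Summing the means and the standard deviations over the blocks gives
$$0\le\mathbb E_PS\le C\varepsilon_{r_0},\qquad(\operatorname{Var}_PS)^{1/2}=o(B^{-1/2}),\tag{16}$$
uniformly over good pilots.

Now remove the conditioning. Since $\mathbb E_P\tilde v_B\le V(P)$, (15) and (16) bound the bias of $\tilde v_B+M+S$ by
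$$C\varepsilon_{r_0}=CB^{2\kappa}\Lambda\rho^2 .$$
This is $CB^{-\alpha_n+2\kappa}$ in case (a) and $CB^{-\beta_n+2\kappa}$ in case (b).

Both exponents $\alpha_n$ and $\beta_n$ exceed $2/3$, and $\kappa<1/12$, so $\varepsilon_{r_0}=o(B^{-1/2})$. Thus $M+S$ is $o(B^{-1/2})$ in $L^2$. Together with Step 1, this gives the last statement of the theorem. □
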